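\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\na{\overline{a}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[]{On the Monotonicity of a Nondifferentially Mismeasured Ordinal or Continuous Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Assume that a binary treatment and an outcome share an unobserved confounder, of which we only see a nondifferential proxy. When confounder and proxy are binary, monotonicity of the outcome in the proxy is known to place the proxy-adjusted effect between the crude and the true ones. We extend this rule to ordinal and continuous confounders of arbitrary distribution, without assuming that the outcome is monotone in the confounder. The rule holds for every monotone treatment mechanism if the error is memoryless, as are binary misclassification, randomized response and Laplace noise. It holds for every additive error with finite exponential moments if the treatment mechanism is logistic. We also prove two converses. Among positive invertible misclassification matrices with monotone likelihood ratio, only the memoryless ones validate the rule. For a normal confounder with normal error, only logistic mechanisms do so among the monotone ones.
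\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tabular}{c|c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.2) (C) {$C$};
\node at (2.4,1.2) (D) {$D$};
\path[->] (A) edge (Y) (C) edge (A) (C) edge (Y) (C) edge (D);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2,0) (Y) {$Y$};
\node at (1,1.2) (C) {$C$};
\node at (2.4,1.2) (D) {$D$};
\path[->] (A) edge (Y) (C) edge (A) (C) edge (Y) (D) edge (C);
\end{tikzpicture}
\end{tabular}
\caption{A proxy (left) and a driver (right) of the unobserved confounder $C$. Only $A$ is required to be binary.}\label{fig:graphs}
\end{figure}

\section{Introduction}

Assume that we want to learn the average effect of a binary treatment $A$ on an outcome $Y$, and that both depend on a confounder $C$ which we cannot observe. In its place we record a nondifferential proxy $D$, that is, a variable independent of $(A,Y)$ given $C$. See the left graph in Figure \ref{fig:graphs}. We may ignore $D$ and report the crude effect, or we may adjust for $D$. The question is whether the adjusted effect falls between the crude effect and the true one.

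For binary $C$ and $D$, an affirmative answer was suggested by \citet{Greenland1980}. \citet{OV2012} proved it when $E[Y|A,C]$ is monotone in $C$, a hypothesis about the unobserved variable. \citet[Theorem 1 and Corollary 2]{Pena2020} then showed that this hypothesis follows from monotonicity of $E[Y|A,D]$ in $D$, which is a property of the observed distribution. More results on binary confounders appear in \citet{Pena2021} and \citet{Sjolander2022}. Discrete confounders were treated by \citet{OV2013} and \citet{Penaetal2021}, and dichotomized ones by \citet{Gabriel2022}. The most general result that we know of for ordered confounders is due to \citet{ZhangLee2024}. They assume that $E[Y|A,C]$ and $E[A|C]$ are both monotone in $C$, together with a positive dependence between $C$ and $D$ that holds, for instance, when $p(D|C)$ has monotone likelihood ratio. In their work monotonicity in $D$ is a consequence of the assumptions, as it is in the regression results of \citet{Hwang1994}. It can thus refute the assumption on the outcome, but it is not shown to be a substitute for it.

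In this paper, we show when it is a substitute. We call an error memoryless if $D$ is the state at an exponential time of a Markov process started at $C$. Every informative binary proxy of a binary confounder is of this kind, up to labeling. So are randomized response and Laplace, geometric and Linnik noise, whose parameters need not be known. For these errors, monotonicity of $E[Y|A,D]$ in $D$ implies that the outcome is monotone in every dichotomization of $C$ (Theorem \ref{the:main}). If $E[A|C]$ is monotone, it also implies that the adjusted effect is between the crude and the true ones (Corollary \ref{cor:main}). The two results of \citet{Pena2020} are the case of two levels. Normal noise requires another argument. We prove the same ordering for every additive error with finite exponential moments when the treatment is logistic in $C$, and we obtain the sign of the remaining bias for several arbitrarily dependent confounders (Theorem \ref{the:logistic}). In these settings, our hypothesis on the outcome is testable, and it is strictly weaker than that of \citet{ZhangLee2024} when their other assumptions hold.

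The restrictions on the error and the treatment are not artifacts of the proofs. For positive invertible misclassification matrices with monotone likelihood ratio, memorylessness is necessary (Theorem \ref{the:finite}). For a normal confounder with normal error, every monotone treatment mechanism other than the logistic ones admits a counterexample (Theorem \ref{the:gauss}).

Section \ref{sec:memoryless} deals with memoryless errors and Section \ref{sec:additive} with additive errors. Section \ref{sec:driver} covers the case where $D$ causes $C$. Section \ref{sec:discussion} discusses what remains open.

\section{On a Proxy with Memoryless Error}\label{sec:memoryless}

Until Section \ref{sec:driver}, the distribution follows the left graph in Figure \ref{fig:graphs}. The variables $C$ and $D$ are real-valued unless we say otherwise. The treatment takes values $x \in \{a,\na\}$, and inside expectations $A$ stands for the indicator of $a$. We write
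\[
\pi_x(C)=p(x|C), \quad e_x(D)=p(x|D),
\]
\[
m_x(C)=E[Y|x,C], \quad \mu_x(D)=E[Y|x,D].
\]
We assume that $0<\pi_a<1$, and that $E[m_x(C)]$ and $E[\mu_x(D)]$ stay finite when $Y$ is replaced by $|Y|$. The counterfactual mean is $E[Y_x]=E[m_x(C)]$ \citep[Theorem 3.3.2]{Pearl2009}, and adjusting for $D$ yields $S_x=E[\mu_x(D)]$ instead. The three risk differences are
\[
RD_{true}=E[Y_a]-E[Y_{\na}], \quad RD_{obs}=S_a-S_{\na}, \quad RD_{crude}=E[Y|a]-E[Y|\na].
\]
A conditional expectation is called nondecreasing if it has a nondecreasing version, which may be infinite on a null set. We call $E[Y|A,D]$ nondecreasing in $D$ if both $\mu_a$ and $\mu_{\na}$ are, and monotone in $D$ if both are nondecreasing or both are nonincreasing. The same terms apply to $C$.

The graph gives $p(D|C,x)=p(D|C)$ and $\mu_x(D)=E[m_x(C)|x,D]$. It also gives $p(x)E[\varphi(C,D)|x]=E[\varphi(C,D)\pi_x(C)]$ for $\varphi \geq 0$, whence $E[1/\pi_x(C)|x,D]=1/e_x(D)$. Therefore,
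\begin{align}
RD_{crude}-RD_{obs}&=\frac{\Cov(A,\mu_a(D))}{p(a)}+\frac{\Cov(A,\mu_{\na}(D))}{p(\na)},\label{eq:crude}\\
E[Y_x]-S_x&=p(x)\,E\Big[\big(m_x(C)-\mu_x(D)\big)\frac{1}{\pi_x(C)}\,\Big|\,x\Big]\label{eq:bias1}\\
&=p(x)\,E\Big[\Big(\frac{1}{\pi_x(C)}-\frac{1}{e_x(D)}\Big)m_x(C)\,\Big|\,x\Big].\label{eq:bias2}
\end{align}

We use three simple facts throughout. First, replacing $Y$ by $-Y$, or exchanging $a$ and $\na$, changes the sign of all three risk differences. Second, any bounded pair $(m_a,m_{\na})$ is realized by a binary outcome after a common increasing affine map, which multiplies the three risk differences by the same positive constant. Third, two coordinatewise nondecreasing functions of independent random variables have nonnegative covariance whenever it exists \citep{Esary1967}. We call the last fact the association inequality.

Let $K(c,B)=p(D\in B|C=c)$. We say that the error is \emph{memoryless} if
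\[
K=\int_0^\infty e^{-t}P_t \dd t,
\]
where $(P_t)_{t\geq 0}$ is a measurable semigroup of Markov kernels on a Borel subset of $\mathbb{R}$, and $P_t(c,\cdot)$ converges weakly to the point mass at $c$ as $t \downarrow 0$. In words, the recorded value starts at $C$, evolves as a Markov process, and is read at an independent exponential time. Section \ref{sec:examples} gives examples.

Our results on these errors rest on the following lemma. Its proof adapts the classical maximum principle for resolvents, for whose matrix form see \citet{DMS2014}.

\begin{lemma}\label{lem:key}
Let $C$ have any distribution and let the error be memoryless. Let $h(C)$ be integrable, and suppose that $g(D)=E[h(C)|D]$ is nondecreasing. Then,
\begin{enumerate}
\item[(i)] $E[h(C)|C\leq s]\leq E[h(C)|C>s]$ whenever $0<p(C>s)<1$, and
\item[(ii)] $E[(h(C)-g(D))v(C)]\geq 0$ for every nondecreasing $v$ that makes the product integrable.
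\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<p(C>s)<1$, and suppose first that $p(C=s)=0$. Put $U=(s,\infty)$ and $\theta=g(s)$. As $t\downarrow 0$, we have $P_t(c,U)\to 1_U(c)$ for every $c\neq s$. Hence the events $D>s$ and $D\leq s$ both have positive probability, and so $\theta$ is finite. Define the finite signed measures
\[
\nu(B)=E[(h(C)-\theta)1\{C\in B\}], \quad \rho(B)=E[(g(D)-\theta)1\{D\in B\}].
\]
Then $\rho=\nu K$. Moreover, $\rho$ is nonnegative on $U$ and nonpositive outside $U$. Thus $\int\varphi \dd\rho\leq\rho(U)$ for every $\varphi$ with values in $[0,1]$. In particular, $\rho P_u(U)\leq\rho(U)$ for $u>0$.

The semigroup property gives $K=\int_0^u e^{-t}P_t \dd t+e^{-u}KP_u$. It follows that
\[
\rho(U)\leq\int_0^u e^{-t}\,\nu P_t(U) \dd t+e^{-u}\rho(U).
\]
By dominated convergence, $\nu P_t(U)\to\nu(U)$ as $t\downarrow 0$. Subtracting $e^{-u}\rho(U)$, dividing by $1-e^{-u}$ and letting $u\downarrow 0$, we obtain $\nu(U)\geq\rho(U)$. That is,
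\begin{equation}\label{eq:key}
E[(h(C)-\theta)1\{C>s\}]\geq E[\max(g(D)-\theta,0)].
\end{equation}
The right-hand side is at least each of the three numbers
\[
0, \qquad E[g(D)-\theta]=E[h(C)-\theta], \qquad E[(g(D)-\theta)1\{C>s\}].
\]
The first two bounds give $E[h(C)|C>s]\geq\theta\geq E[h(C)|C\leq s]$. The third gives
\[
E[(h(C)-g(D))1\{C>s\}]\geq 0,
\]
which also holds, with equality, if $p(C>s)$ is 0 or 1.

Now, $C$ has at most countably many atoms. Approaching an atom from the right through points that are not atoms completes the proof of (i). Approaching it from either side extends the last inequality to all events $C>s$ and $C\geq s$. A bounded nondecreasing $v(C)$ is a constant plus an integral of indicators of such events, and $h(C)-g(D)$ has mean zero. This proves (ii) for bounded $v$. The general case follows by truncation and dominated convergence.
\end{proof}

\begin{theorem}\label{the:main}
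Let the error be memoryless. If $E[Y|A,D]$ is nondecreasing in $D$, then
\[
E[Y|x,C\leq s]\leq E[Y|x,C>s]
\]
for both values of $x$ and every $s$ with $0<p(C>s)<1$. If it is nonincreasing in $D$, then the reverse inequalities hold.
\end{theorem}

\begin{proof}
Conditioning on $A=x$ changes the distribution of $C$ but not the kernel $K$. Apply Lemma \ref{lem:key}(i) under $p(\cdot|x)$ with $h=m_x$ or $h=-m_x$.
\end{proof}

Note that the theorem places no restriction on the shape of $E[A|C]$. In the next result, we call $D$ stochastically nondecreasing in $C$ if $p(D>t|C=c)$ is nondecreasing in $c$ for every $t$.

\begin{corollary}\label{cor:main}
Let the error be memoryless, and let $E[Y|A,D]$ be monotone in $D$. Then $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $E[A|C]$ is monotone in $C$, and $D$ is stochastically nondecreasing in $C$.
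\item[(b)] $E[A|D]$ is monotone in $D$, and at least one of $E[A|C]$ and $E[Y|A,C]$ is monotone in $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
We may suppose that $\mu_a$ and $\mu_{\na}$ are nondecreasing.

In case (a), we may also suppose that $\pi_a$ is nondecreasing. Then $-1/\pi_a$ and $1/\pi_{\na}$ are nondecreasing. Lemma \ref{lem:key}(ii) under $p(\cdot|x)$ with $h=m_x$, together with Equation \ref{eq:bias1}, gives
\begin{equation}\label{eq:arms}
S_a\geq E[Y_a] \quad\text{and}\quad S_{\na}\leq E[Y_{\na}].
\end{equation}
Hence $RD_{obs}\geq RD_{true}$. Moreover, $E[\mu_x(D)|C]$ is nondecreasing in $C$, so
\[
\Cov(A,\mu_x(D))=\Cov(\pi_a(C),E[\mu_x(D)|C])\geq 0.
\]
Thus $RD_{crude}\geq RD_{obs}$ by Equation \ref{eq:crude}.

In case (b), we may suppose that $e_a$ is nondecreasing. Then $\Cov(A,\mu_x(D))=\Cov(e_a(D),\mu_x(D))\geq 0$, so again $RD_{crude}\geq RD_{obs}$. It remains to prove Equation \ref{eq:arms}. Observe that a nonincreasing $h$ that satisfies the conclusion of Lemma \ref{lem:key}(i) is almost surely constant. So, if $\pi_a$ is monotone, the lemma with $h=\pi_a$ shows that it is nondecreasing, and Equation \ref{eq:arms} follows as before. If instead $m_a$ and $m_{\na}$ are monotone, then they are nondecreasing by Theorem \ref{the:main}. Apply Lemma \ref{lem:key}(ii) under $p(\cdot|a)$ with $h=-1/\pi_a$, $g=-1/e_a$ and $v=m_a$. Apply it also under $p(\cdot|\na)$ with $h=1/\pi_{\na}$, $g=1/e_{\na}$ and $v=m_{\na}$. Equation \ref{eq:arms} now follows from Equation \ref{eq:bias2}.
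\end{proof}

With the orientation used in the proof, we have in fact shown that $E[Y|a]\geq S_a\geq E[Y_a]$ and $E[Y|\na]\leq S_{\na}\leq E[Y_{\na}]$. The corollary therefore holds for marginal risk ratios and odds ratios too.

\subsection{Examples}\label{sec:examples}

Let $C$ and $D$ take values in $\{1,\ldots,n\}$, so that $K$ is a matrix. If $K$ has an inverse with nonpositive off-diagonal entries, then $L=I-K^{-1}$ is the generator of a Markov chain, and $K=\int_0^\infty e^{-t}e^{tL} \dd t$ is memoryless. Two cases deserve mention.

First, let $n=2$ with $C$ and $D$ dependent. We can label $D$ so that $\det K>0$, and then $K^{-1}$ has the required signs. Every function of a binary variable is monotone. Hence Theorem \ref{the:main} and Corollary \ref{cor:main} reduce exactly to Theorem 1 and Corollary 2 of \citet{Pena2020}.

Second, let $D$ equal $C$ with probability $\lambda>0$, and otherwise be an independent draw from a fixed distribution $q$. This is randomized response. Here $K^{-1}=(I-(1-\lambda)\mathbf{1}q^{\top})/\lambda$, which again has the required signs.

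For further examples, let $D=C+Z_\tau$, where $Z$ is a L\'evy process, $\tau$ is a standard exponential variable, and $Z$, $\tau$ and $C$ are independent. Brownian motion, possibly with drift, gives all symmetric and asymmetric Laplace errors with mode zero. A continuous-time simple random walk gives two-sided geometric errors. Symmetric stable processes of index below two give Linnik errors, which have infinite variance and are not log-concave. See \citet{Kotz2001} for these families. In all of our examples, $D$ is stochastically nondecreasing in $C$.

The next example shows that Corollary \ref{cor:main} covers outcomes that are not monotone in $C$. Consequently, it does not follow from the theorem of \citet{ZhangLee2024}, and the conclusion of Theorem \ref{the:main} cannot be replaced by monotonicity in $C$.

\begin{example}\label{exa:one}
Let $C$ be uniform on $\{1,2,3\}$, and let
\[
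K=\frac18\begin{pmatrix}5&2&1\\2&4&2\\1&2&5\end{pmatrix}, \qquad K^{-1}=\begin{pmatrix}2&-1&0\\-1&3&-1\\0&-1&2\end{pmatrix}.
\]
Take $\pi_a=(1/4,1/2,3/4)$ and $m_a=m_{\na}=(0,1,0.9)$. Then
\[
\mu_a=\Big(\frac{67}{120},\frac{67}{80},\frac78\Big) \quad\text{and}\quad \mu_{\na}=\Big(\frac{49}{200},\frac{49}{80},\frac{17}{24}\Big)
\]
are increasing, and $RD_{true}=0$, $RD_{obs}=0.235$ and $RD_{crude}=0.3$.
\end{example}

With more than two levels, the assumption about $C$ in Corollary \ref{cor:main}(b) cannot be deleted.

\begin{example}\label{exa:two}
Keep $p(C)$ and $K$ as above. Take $\pi_a=(0.3,0.1,0.7)$, $m_a=(0,1,0.4)$ and $m_{\na}=0$. Then $e_a=(0.3,0.3,0.5)$, $\mu_a=(0.2,0.4,0.4)$ and $\mu_{\na}=0$ are nondecreasing. However,
\[
RD_{obs}=1/3<RD_{crude}=19/55<RD_{true}=7/15.
\]
\end{example}

\subsection{Necessity of Memorylessness}

A positive matrix $K$ has monotone likelihood ratio if $K(c+1,d)/K(c,d)$ is nondecreasing in $d$ for every $c<n$. For all such matrices, \citet{ZhangLee2024} obtain the ordering of the risk differences from monotonicity in $C$. The following theorem identifies the invertible ones for which the hypothesis on the outcome can be moved from $C$ to $D$.

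\begin{theorem}\label{the:finite}
Let $K$ be an invertible $n\times n$ stochastic matrix with positive entries and monotone likelihood ratio. The following statements are equivalent:
\begin{enumerate}
\item[(i)] For every $p(C)$, every monotone $E[A|C]$, and every binary outcome with $E[Y|A,D]$ monotone in $D$, $RD_{obs}$ lies between $RD_{true}$ and $RD_{crude}$.
\item[(ii)] $K^{-1}$ is tridiagonal with nonpositive off-diagonal entries.
\item[(iii)] The error is memoryless.
\end{enumerate}
\end{theorem}

\begin{proof}
We saw above that (ii) implies (iii). Monotone likelihood ratio makes $D$ stochastically nondecreasing in $C$, so (iii) implies (i) by Corollary \ref{cor:main}(a).

Assume (i). For $0\leq s<n$, let $q_s$ be the unique vector with $E[q_s(D)|c]=1\{c>s\}$ for all $c$. These $n$ vectors form a basis, and $q_0=\mathbf{1}$. For $1\leq s,t<n$, put
\[
\gamma_{st}(c)=\Cov(q_s(D),1\{D>t\}\,|\,C=c).
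\]

{\bf Fact 1}. All $\gamma_{st}(c)$ are nonnegative. To see this, let $p(C)$ be positive, and let $1/\pi_a(c)=3-1\{c>s\}$. Because $K$ is invertible, we can choose $m_a$ so that $\mu_a(d)=1\{d>t\}$. Let $m_{\na}=0$. The function $p(D>t|c)$ is nondecreasing in $c$, and it is not constant because $K$ is invertible. Hence $RD_{crude}>RD_{obs}$ by Equation \ref{eq:crude}, and (i) forces $RD_{obs}\geq RD_{true}$. Moreover,
\[
E[m_a(C)1\{C>s\}|a]=E[m_a(C)q_s(D)|a]=E[\mu_a(D)q_s(D)|a].
\]
So, by Equation \ref{eq:bias1},
\begin{align*}
0\leq RD_{obs}-RD_{true}&=p(a)E[(m_a(C)-\mu_a(D))1\{C>s\}|a]\\
&=\sum_c p(c)\pi_a(c)\gamma_{st}(c).
\end{align*}
The fact follows by letting $p(C)$ tend to a point mass.

{\bf Fact 2}. For $c<n$, the ratio $r_c(d)=K(c+1,d)/K(c,d)$ equals $\alpha_c+\beta_c1\{d>t(c)\}$ for some $\alpha_c,\beta_c>0$ and $1\leq t(c)<n$. Indeed, write $r_c(d)=r_c(1)+\sum_t\lambda_t1\{d>t\}$. The $\lambda_t$ are nonnegative, and they are not all zero because $K$ is invertible. For $s\neq c$,
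\[
\sum_t\lambda_t\gamma_{st}(c)=\Cov(q_s(D),r_c(D)|c)=E[q_s(D)|c+1]-E[q_s(D)|c]=0.
\]
Choose $t=t(c)$ with $\lambda_t>0$. By Fact 1,
\begin{equation}\label{eq:zero}
\gamma_{s,t(c)}(c)=0 \quad\text{for all } s\neq c.
\end{equation}
Thus the two nonzero vectors with entries
\[
K(c,d)\big(1\{d>t\}-p(D>t|c)\big) \quad\text{and}\quad K(c,d)\big(r_c(d)-1\big)
\]
are both orthogonal to the $n-1$ independent vectors $q_s$ with $s\neq c$, including $q_0$. They are therefore proportional. As $r_c$ is positive and nondecreasing, the fact follows.

{\bf Fact 3}. We have $t(c)=c$. It suffices to show that $t(\cdot)$ is strictly increasing. Suppose instead that $t(c+1)\leq t(c)=t$. Equation \ref{eq:zero} and $E[q_{c+1}(D)|c]=0$ give $\sum_{d>t}K(c,d)q_{c+1}(d)=0$. By Fact 2, rows $c$ and $c+2$ of $K$ are proportional on $d>t$. Hence $\sum_{d>t}K(c+2,d)q_{c+1}(d)=0$ as well. Since $E[q_{c+1}(D)|c+2]=1$, we get
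\[
\gamma_{c+1,t}(c+2)=-p(D>t|c+2)<0,
\]
contrary to Fact 1.

We can now prove (ii). By Facts 2 and 3,
\begin{align*}
K(c+1,d)&=K(c,d)\big(\alpha_c+\beta_c1\{d>c\}\big) &&\text{for } c<n,\\
K(c-1,d)&=K(c,d)\big(\alpha'_c+\beta'_c1\{d<c\}\big) &&\text{for } c>1,
\end{align*}
with positive constants. Use these identities to eliminate the last two terms in
\[
K(c,c)1\{d=c\}=K(c,d)-K(c,d)1\{d>c\}-K(c,d)1\{d<c\},
\]
omitting the vanishing term if $c$ is $1$ or $n$. This expresses the $c$-th unit vector as a combination of row $c$ of $K$ and its neighboring rows, with negative coefficients on the neighbors. The coefficients of this combination form row $c$ of $K^{-1}$.
\end{proof}

\section{On a Proxy with Additive Error}\label{sec:additive}

In this section, $D=C+\eps$ with $\eps$ independent of $(A,C,Y)$. We no longer ask that the error be memoryless, and we restrict the treatment instead. We call the treatment \emph{logistic} if $\pi_a(C)/\pi_{\na}(C)=e^{\alpha+\beta\cdot C}$ for some $\alpha$ and $\beta$, which need not be known. The proof below uses inverse probability weights corrected for measurement error, a device due to \citet{McCaffrey2013}. We do not need to compute these weights. We only use that they are monotone.

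\begin{theorem}\label{the:logistic}
Let $C$ have any distribution on $\mathbb{R}^n$, and let $\eps$ have independent components. Let the treatment be logistic with all $\beta_i\geq 0$, and let $E[e^{\beta\cdot\eps}]$ and $E[e^{-\beta\cdot\eps}]$ be finite. If $E[Y|A,D]$ is nondecreasing in each component of $D$, then $RD_{obs}\geq RD_{true}$. If in addition the components of $C$ are independent, then $RD_{crude}\geq RD_{obs}$.
\end{theorem}

\begin{proof}
Let $\omega(c)=e^{-\alpha-\beta\cdot c}$, $M=E[e^{-\beta\cdot\eps}]$ and $W=e^{-\beta\cdot\eps}/M$. Then $\pi_{\na}=\pi_a\omega$, $E[W]=1$ and $\omega(D)/M=\omega(C)W$. Therefore,
\begin{align*}
E[(1-A)m_a(C)]&=E[A\,m_a(C)\omega(C)]=E[A\,m_a(C)\omega(D)]/M\\
&=E[A\,\mu_a(D)\omega(D)]/M=E[(1-A)\mu_a(D)W].
\end{align*}
The same computation with $|Y|$ in place of $Y$ shows that all these expectations exist. Since also $E[A\,m_a(C)]=E[A\,\mu_a(D)]$, we obtain
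\begin{align*}
E[Y_a]-S_a&=E[(1-A)\mu_a(D)(W-1)]\\
&=E\big[\pi_{\na}(C)\Cov(\mu_a(C+\eps),W\,|\,C)\big].
\end{align*}
Given $C$, the variable $\mu_a(C+\eps)$ is nondecreasing in $\eps$, whereas $W$ is nonincreasing. So $E[Y_a]\leq S_a$ by the association inequality. Exchanging $a$ and $\na$ replaces $\beta$ by $-\beta$ and makes $W$ nondecreasing, which gives $E[Y_{\na}]\geq S_{\na}$. Hence $RD_{obs}\geq RD_{true}$.

If the components of $C$ are independent, then
\[
\Cov(A,\mu_x(D))=\Cov(\pi_a(C),\mu_x(C+\eps))\geq 0
\]
by the association inequality applied to $(C,\eps)$. Equation \ref{eq:crude} completes the proof.
\end{proof}

For dependent confounders, the inequality $RD_{crude}\geq RD_{obs}$ can simply be checked, because both sides are observable. For one confounder, no sign needs to be known.

\begin{corollary}\label{cor:logistic}
Let $C$ be real-valued, let the treatment be logistic, and let $E[e^{|\beta\eps|}]$ be finite. Then monotonicity of $E[Y|A,D]$ in $D$ places $RD_{obs}$ between $RD_{true}$ and $RD_{crude}$.
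\end{corollary}

\begin{proof}
Change the sign of $(C,\eps,D)$ and that of $Y$ if necessary, and apply Theorem \ref{the:logistic} with $n=1$.
\end{proof}

\begin{example}
Let $p(a)=1/2$. Let $C$ be normal with variance 2, and with mean $1$ given $a$ and mean $-1$ given $\na$. Then the treatment is logistic with $\beta=1$. Let $\eps$ be centered normal with variance 2, and let $m_a(c)=m_{\na}(c)=c+2\sin 2c$. This function changes direction infinitely often. Given $x$ and $D=d$, the confounder is normal with variance 1 and mean $z=(d\pm1)/2$. Hence $\mu_x(d)=z+2e^{-2}\sin 2z$, which is increasing because $4e^{-2}<1$. Thus Corollary \ref{cor:logistic} applies.
\end{example}

\subsection{Necessity of the Logistic Model}

One might expect Corollary \ref{cor:logistic} to extend to other monotone treatments, such as the probit model, at least when $C$ and $\eps$ are both normal. It extends to none of them. The proof is related to the fact that a function of a normal mean has an unbiased estimator only if it extends to an entire function; see \citet{Stefanski1989}. Here we have no such estimator to start from, and we must derive the extension and its growth from a one-sided inequality.

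\begin{theorem}\label{the:gauss}
Let $\eps$ be centered normal with positive variance. Let $C$ have a density with $f(c)\geq e^{-\kappa(1+c^2)}$ for some $\kappa$, for instance a normal density. Let $E[A|C]$ be monotone in $C$, and suppose that the treatment is not logistic. Then, for every $r\in\mathbb{R}$, there is a binary outcome such that $E[Y|A,D]$ is nondecreasing in $D$, $RD_{crude}\neq RD_{obs}$, and
\[
RD_{obs}-RD_{true}=r\,(RD_{crude}-RD_{obs}).
\]
\end{theorem}

Any $r<0$ puts $RD_{obs}$ outside the interval between the other two effects. For $r=-1$, the crude effect is exact and the adjusted one is biased.

\begin{proof}
We may rescale so that $\eps$ has variance 1, and we may take $\pi_a$ nondecreasing. It is not constant, since constants are logistic. Suppose that some $r$ is not attained. We will show that the treatment is logistic after all. For bounded $m$, let $T_xm(d)=E[m(C)|x,D=d]$, which is a smooth function of $d$.

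{\bf Fact 1}. There are $M>0$ and signs $\eta_a,\eta_{\na}\in\{-1,1\}$ such that
\begin{equation}\label{eq:onesided}
\eta_xE[m(C)]\leq M\sup|T_xm|
\end{equation}
for all bounded $m$ with $(T_xm)'>0$ everywhere.

Consider the convex set of bounded pairs $(m_a,m_{\na})$ for which $\mu_a$ and $\mu_{\na}$ are nondecreasing and not both constant. If $\mu_x$ is not constant, then $E[\mu_x(c+\eps)]$ is strictly increasing in $c$. So $RD_{crude}>RD_{obs}$ on this set, by Equation \ref{eq:crude}. The ratio $(RD_{obs}-RD_{true})/(RD_{crude}-RD_{obs})$ is continuous along segments, so its range is an interval. The interval omits $r$, and so it is bounded on one side. That is,
\[
\eta(RD_{true}-RD_{obs})\leq M_0(RD_{crude}-RD_{obs})
\]
on the whole set, for some sign $\eta$ and some $M_0\geq 0$. Setting one member of the pair to zero gives the fact, with $M=2M_0+1$.

{\bf Fact 2}. For $b\in\mathbb{R}$, let $\lambda$ be the measure with density $\pi_x(b+c)f(b+c)e^{-c^2/2}$. Let $\delta=\delta_x(b)\in(0,1]$ be the least mass that $\lambda$ gives to the intervals $(2,3)$, $(4,5)$, $(-3,-2)$ and $(-5,-4)$. Then $1/\pi_x$ agrees almost everywhere with an entire function $w_x$ such that, for all real $b$ and $y$,
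\begin{equation}\label{eq:growth}
|w_x(b+iy)|\leq 10(2M+1)\,\delta_x(b)^{-2}(1+|y|)e^{y^2/2}.
\end{equation}

To prove this, fix $x$ and $b$, and define
\[
\widehat m(t)=\int m(b+c)e^{ct} \dd\lambda(c), \qquad Z(t)=\int e^{ct} \dd\lambda(c),
\]
and $V(t)=\int(1+|c|)e^{ct} \dd\lambda(c)$. Then $T_xm(b+t)=\widehat m(t)/Z(t)$. The derivative of this function is $Q_m/Z^2$, where
\begin{align*}
Q_m(t)&=\widehat m'(t)Z(t)-\widehat m(t)Z'(t)\\
&=\iint_{c<c'}\big(m(b+c')-m(b+c)\big)(c'-c)e^{(c+c')t} \dd\lambda(c) \dd\lambda(c').
\end{align*}

Let $m_0(b+c)=1\{c\geq3\}-1\{c\leq-3\}$, for which the integrand is nonnegative. Let $t\geq0$, and let $V_+$ be the part of $V$ that comes from $c>4$. Keep only the pairs with $2<c<3$ and $c'>4$, for which $c'-c\geq(1+c')/5$. This gives $Q_{m_0}\geq\delta e^{2t}V_+/5$. Next, $V_+\geq5\delta e^{4t}$, whereas $V-V_+\leq2e^{4t}$ because $(1+|c|)e^{-c^2/2}\leq2$. Hence $V\leq2V_+/\delta$. The case $t\leq 0$ is symmetric, so
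\[
Q_{m_0}(t)\geq\delta^2e^{2|t|}V(t)/10 \quad\text{for all } t.
\]

Now let $m$ be bounded and vanish outside $[b-1,b+1]$. Put
\[
\|m\|=\sup_t e^{-2|t|}\big(|\widehat m(t)|+|\widehat m'(t)|\big).
\]
Then $|Q_m|\leq\|m\|e^{2|t|}V$. Also $|T_xm|\leq\|m\|/\delta$, because $Z\geq\delta e^{2|t|}$. Thus, for any $N>10\delta^{-2}\|m\|$, both functions $T_x(Nm_0\pm m)$ have positive derivative and are bounded in absolute value by $2N$. Equation \ref{eq:onesided} applied to both gives $|E[m(C)]|\leq(2M+1)N$. Therefore,
\[
|E[m(C)]|\leq B\|m\|, \quad\text{where } B=10(2M+1)\delta^{-2}.
\]

The functions $e^{-2|t|}\widehat m$ and $e^{-2|t|}\widehat m'$ are continuous and vanish at infinity. By the Hahn--Banach and Riesz representation theorems, there are signed measures $\rho_0$ and $\rho_1$, each of total variation at most $B$, such that
\[
E[m(C)]=\int e^{-2|t|}\widehat m(t) \dd\rho_0(t)+\int e^{-2|t|}\widehat m'(t) \dd\rho_1(t)
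\]
for all these $m$. The left-hand side equals $\int m(b+c)e^{c^2/2}\pi_x(b+c)^{-1} \dd\lambda(c)$. Since $m$ is arbitrary and $\lambda$ has a positive density, Fubini's theorem gives
\[
\frac{1}{\pi_x(b+c)}=e^{-c^2/2}\Big(\int e^{ct-2|t|} \dd\rho_0(t)+c\int e^{ct-2|t|} \dd\rho_1(t)\Big)
\]
for almost every $c\in(-1,1)$. The right-hand side is holomorphic in the strip $|\re c|<1$, and its modulus at $c=iy$ is at most $B(1+|y|)e^{y^2/2}$. By the identity theorem, the extensions obtained for different $b$ agree where their strips overlap. This proves the fact.

We now finish the proof. The identity $(w_a-1)(w_{\na}-1)=1$ holds on the real line, and hence in the whole plane. So there is an entire function $u$, real on the real line, with $w_{\na}=1+e^u$ and $w_a=1+e^{-u}$. On the real line, $u$ is almost everywhere the log odds of treatment. In particular, it is nondecreasing there. Next,
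\[
\delta_x(b)\geq e^{-25/2-\kappa(1+(|b|+5)^2)}\inf_{|c|\leq5}\pi_x(b+c).
\]
The infimum is at least $\pi_a(-6)>0$ if $x=a$ and $b\geq-1$. It is at least $\pi_{\na}(6)>0$ if $x=\na$ and $b\leq1$. By Equation \ref{eq:growth}, there is then a constant $\Gamma>0$ such that
\begin{align}
\re u(z)&\geq-\Gamma(1+|z|^2) &&\text{if } \re z\geq-1,\label{eq:lower}\\
\re u(z)&\leq \Gamma(1+|z|^2) &&\text{if } \re z\leq1.\label{eq:upper}
\end{align}

Let $z=b+iy$ with $b>1$. On the disc with center $z$ and radius $b+1$, the harmonic function $H(\zeta)=\re u(\zeta)+\Gamma(1+9|z|^2)$ is nonnegative by Equation \ref{eq:lower}. Harnack's inequality gives $H(z)\leq(2b+1)H(iy)$, and this is $O(|z|^3)$ by Equation \ref{eq:upper}. So $\re u$ is bounded above by a multiple of $1+|z|^3$ in the whole plane. By the Borel--Carath\'eodory theorem, $u$ is a polynomial of degree at most three, and its coefficients are real.

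A negative cubic coefficient would contradict Equation \ref{eq:lower} on the positive real axis. A positive one would contradict it on the ray $\arg z=\pi/3$. A polynomial of degree two is not monotone. Hence $u$ is affine and the treatment is logistic, which is a contradiction.
\end{proof}

\section{On a Driver of the Confounder}\label{sec:driver}

We turn to the right graph in Figure \ref{fig:graphs}, in which $D$ causes $C$. It has the same conditional independences as the left graph, so Equations \ref{eq:crude}--\ref{eq:bias2} still hold. The natural object to restrict is now $p(C|D)$. Case (a) below contains the binary case, which is Theorem 7 and Corollary 8 of \citet{Pena2020}, and it uses his reduction of a driver to a proxy by Bayes' rule.

\begin{theorem}\label{the:driver}
Let the distribution follow the right graph in Figure \ref{fig:graphs}. Theorem \ref{the:main} and Corollary \ref{cor:main}(b) remain true if memorylessness is replaced by either of the following assumptions:
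\begin{enumerate}
\item[(a)] $C$ and $D$ take values in $\{1,\ldots,n\}$, $p(D)$ is positive, and the matrix $G(d,c)=p(c|d)$ has an inverse with nonpositive off-diagonal entries.
\item[(b)] $C=D+\eps$, where $\eps$ is a centered Laplace variable independent of $D$, and the support of $D$ is $\mathbb{R}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $G$ has no zero column, so $p(C)$ is positive. Bayes' rule gives
\[
K^{-1}=\diag(p(D))^{-1}(G^{-1})^{\top}\diag(p(C)).
\]
This matrix has nonpositive off-diagonal entries, so $K$ is memoryless.

In case (b), recall that we applied Lemma \ref{lem:key} only to $p(C,D)$ reweighted by some $w(C)$ with $w\in\{1,\pi_a,\pi_{\na}\}$. Memorylessness served only to establish Equation \ref{eq:key} with finite $\theta$, so it suffices to prove that equation. Rescale so that $\eps$ has density $k(z)=e^{-|z|}/2$. Then
\[
g(d)=\frac{\int w(c)h(c)k(c-d) \dd c}{\int w(c)k(c-d) \dd c}.
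\]
The integrals converge absolutely for some $d$ and hence for all $d$, and they are continuously differentiable. Since $D$ has full support, this version of $g$ is nondecreasing everywhere. Let $\theta=g(s)$ and
\[
u(d)=\int w(c)(h(c)-\theta)k(c-d) \dd c=u_1(d)+u_2(d),
\]
where $u_1$ and $u_2$ are the integrals over $c\leq s$ and $c>s$. Then $u\leq0$ to the left of $s$ and $u\geq0$ to the right. Thus $u_1(s)+u_2(s)=0$ and $u_2(s)-u_1(s)=u'(s)\geq0$, so that $u_2(s)\geq0\geq u_1(s)$. For $d\leq s$, we have $u_2(d)=e^{d-s}u_2(s)\geq0$. For $d>s$, we have $u_2(d)=u(d)-e^{s-d}u_1(s)\geq u(d)$. Hence $u_2\geq\max(u,0)$. Integrating with respect to $p(D)$ and dividing by $E[w(C)]$ gives Equation \ref{eq:key}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The rule of \citet{Pena2020} allows the monotonicity of the outcome to be checked on the proxy rather than postulated for the confounder. We have shown that this does not depend on the confounder being binary. It holds for monotone treatments under a large class of memoryless errors, and for logistic treatments under any additive error with finite exponential moments. Theorems \ref{the:finite} and \ref{the:gauss} show that these conditions are exact within two standard classes of errors. In the remaining cases of those classes, such as a probit treatment with a normal confounder and normal error, the theorem of \citet{ZhangLee2024} still applies, but its assumption on the outcome cannot be replaced by the observable counterpart.

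With more than two levels, our conditions are not all testable. The hypothesis on the outcome is testable, while the type of error and the form of the treatment mechanism must come from knowledge of the study. Example \ref{exa:two} shows that monotonicity of all the observed regressions does not suffice by itself. Two questions remain open. One is whether the asymmetric Laplace densities are the only positive log-concave error densities for which Corollary \ref{cor:main}(a) holds, as Theorem \ref{the:finite} suggests. The other is what replaces memorylessness when there are several confounders and the treatment is not logistic.

\end{document}
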